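# Interval or Ordinal: The Ability Scale of Finite Microstate Response Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Microstate Response Model (MiRM) can approximate any continuous item characteristic curve on a compact interval. This suggests that its ability scale, and hence its prior, is a convention. We determine when that is true. A finite dichotomous MiRM test with a strictly increasing perfect-response probability has one of two types. If two of its curves are algebraically independent, every finite MiRM describing the same test uses the same scale up to origin and unit. Otherwise the admissible scales are dense among all increasing rescalings. The first type is generic. We then recover the unit from response patterns without knowing the prior. Assume a bounded number of bounded slopes per item, sub-Gaussian priors, and a true ability density bounded below on an interval. If the test contains $L$ disjoint short forms meeting uniform monotonicity and rigidity conditions, the response distribution determines all item curves, up to one affine map, with error $O(e^{-cL^{1/3}})$ on bounded ability ranges. The other items may be nonmonotone. The recovery is Hölder stable, and its exponent must deteriorate as spare microstates are allowed. For logistic tests, we find the exact number of slopes needed to bend the scale.

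## 1 Introduction

Item response theory (IRT) reports abilities as numbers, and its users subtract these numbers to compare gains and gaps. An old objection is that the responses justify only their order (Lord, 1975). If ability is transformed by an increasing function, and each item characteristic curve (ICC) is transformed to match, no response probability changes. Conclusions about teachers and group differences can depend on this choice (Ballou, 2009; Bond & Lang, 2013).

One answer is to commit to a narrow family of curves. In the 3-parameter logistic (3PL) model, the scale is unique up to an affine map under regularity conditions (van der Linden & Barrett, 2016; Wu, 2016), although this fails when all discriminations are equal (Maris & Bechger, 2009). For a fixed link and an unknown prior, Cui and Xu (2026) showed that exact identification fails almost everywhere, but that the ambiguity is at most $C\exp\{-c(\log J)^2\}$ with $J$ items. These results compare models within one narrow family. Flexible models have instead left the unit to convention. Nonparametric identification results fix the ability distribution in advance (Douglas, 2001; He, 2024), and filtered monotonic polynomial models are closed under polynomial changes of scale (Feuerstahler, 2019).

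The Microstate Response Model (MiRM; Lee & Jo, 2026) has features of both approaches. It writes an ICC as a ratio of sums of exponentials, with one term for each latent reason behind a response. It contains many classical models and approximates every continuous ICC on a compact interval. Lee and Jo secure the *order* of abilities through Perfect-Response Monotonicity (PRM), and take the *unit* from a normal prior. They close by suggesting that the prior may be exchangeable with other features of the model. If it is, then the slopes and even the number of microstates are products of a convention.

We show that the prior is exchangeable for an exceptional class of tests, and that otherwise the microstates fix the unit. The reason can be seen with two items. Plotting one ICC against the other gives a plane curve that does not depend on the scale. If this curve is algebraic, it has many parametrizations by ratios of exponential sums. If it is not, it has only one, up to an affine change of variable. We derive this from the functional Schanuel theorem of Ax (1971).

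The paper makes three contributions. The first is a complete classification of the scale type of finite dichotomous tests whose perfect-response probability is strictly increasing. The second recovers the unit from response patterns, for bounded model classes with sub-Gaussian priors, a true density bounded below on an interval, and many suitable short forms. The third measures the cost of bending the scale: exactly for logistic tests, and through a lower bound on the effect of spare microstates.

Sections 2 and 3 give the item-level and test-level results. Section 4 treats classical models, Section 5 treats estimation, and Section 6 discusses implications and limitations. Proofs not given in the text are in Appendix A.

## 2 The Item Model

A dichotomous MiRM item has the ICC

$$
P(\theta)=\frac{Z_C(\theta)}{Z_C(\theta)+Z_D(\theta)},\qquad Z_k(\theta)=\sum_{s=1}^{S}w_{ks}\,e^{-\alpha_s\theta},\quad k\in\{C,D\}. \tag{2.1}
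$$

The slopes $\alpha_s$ are real. The weights $w_{ks}$ are nonnegative and sum to one, and a slope may carry weight in both macrostates. We call (2.1) a *curve of size at most $S$*. Size counts distinct slopes, so it is at most the number of microstates. Each category probability of a polytomous MiRM item is also such a curve.

The nonconstant curves of size two are the increasing and decreasing 4PL curves, which include the 2PL and 3PL. We call them *logistic*, with discrimination $a=|\alpha_1-\alpha_2|$.

A list of curves $(P_1,\dots,P_q)$ is **$S$-rigid** if the following holds. Whenever

$$
P_j(\theta)=\tilde P_j(\varphi(\theta)),\qquad j=1,\dots,q, \tag{2.2}
$$

on an open interval, with $\varphi$ real analytic and every $\tilde P_j$ of size at most $S$, the map $\varphi$ is affine. We call $(\tilde P_j)$ a *rival*. Its slopes, weights and configurations need not be related to those of $(P_j)$.

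### 2.1 Two Items Fix the Unit

A *relation* between $P_1$ and $P_2$ is a nonzero real polynomial $R$ with $R(P_1(\theta),P_2(\theta))=0$ for all $\theta$. The curves are *algebraically independent* if they have no relation.

**Theorem 2.1** (two-item rigidity). *For every $S$ there is an integer $H(S)$ such that any two curves of size at most $S$ with no relation of degree at most $H(S)$ are $S$-rigid. In particular, two algebraically independent curves are $S$-rigid for every $S$.*

Algebraic independence is the usual case. Let $\gamma_1,\dots,\gamma_p$ be a basis of the additive group generated by the slopes. The functions $z_i=e^{\gamma_i\theta}$ are algebraically independent, and each ICC is a rational function of them. Two curves are algebraically independent exactly when their Jacobian with respect to $z$ has generic rank two. If their slopes are jointly linearly independent over $\mathbb Q$, two nonconstant curves involve disjoint variables and therefore qualify. This covers almost every choice of slopes.

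The bound $H(S)$ makes rigidity stable under perturbation. There is no relation of degree at most $H$ exactly when the Gram determinant of the monomials $P_1^iP_2^l$, $i+l\le H$, on $[0,1]$ is nonzero. This is an open condition on the item parameters.

Finitely many respondents already carry the unit, if their response probabilities are known.

**Corollary 2.2** (finitely many ability levels). *For all $S$ and $q$ there is an integer $N$ with the following property. Let $P_1,\dots,P_q,\tilde P_1,\dots,\tilde P_q$ have size at most $S$, and let $(P_j)$ be $S$-rigid. Suppose that $P_j(\theta_i)=\tilde P_j(t_i)$ for all $j$ and for $N$ pairs $(\theta_i,t_i)$ with distinct $\theta_i$. Then there is an affine bijection $\ell$ such that $P_j=\tilde P_j\circ\ell$ on $\mathbb R$ for all $j$, and $\ell(\theta_i)=t_i$ for at least two indices $i$.*

*Proof.* The sets $\{(\theta,t):P_j(\theta)=\tilde P_j(t)\text{ for all }j\}$, indexed by the item parameters, form a definable family in the real exponential field. By analytic cell decomposition in that field (van den Dries & Miller, 1994; Wilkie, 1996), there is an $N$ such that each set is a union of fewer than $N$ cells. Each cell is a point, a vertical interval, the graph of an analytic function on an open interval, or an open set.

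Two of the pairs lie in the same cell. Their first coordinates differ, so the cell is a graph or an open set. An open set would make every $P_j$ constant, and constant curves are not rigid. Hence the cell is the graph of some $\varphi$ satisfying (2.2). This map is affine by rigidity, and nonconstant for the same reason as before. The identities extend to $\mathbb R$ by analyticity. ∎

### 2.2 Several Abilities

For $\boldsymbol\theta\in\mathbb R^r$, replace $\alpha_s\theta$ in (2.1) by $\boldsymbol\alpha_s^{\mathsf T}\boldsymbol\theta$. Say that the slopes are in *general position* if any $r$ vectors in their rational span that are linearly independent over $\mathbb Q$ are also linearly independent over $\mathbb R$. This is automatic for $r=1$, and holds for almost all slopes when $r>1$.

**Theorem 2.3** (one more item than dimensions). *Let $P_1,\dots,P_{r+1}$ be algebraically independent MiRM curves on $\mathbb R^r$ whose slopes are in general position. Suppose that (2.2) holds on a connected open set, for finite MiRM curves $\tilde P_j$ on $\mathbb R^r$ and a real analytic map $\varphi$. Then $\varphi$ is affine.*

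Ability is unidimensional in the remaining sections.

## 3 The Test Model

Consider $J$ dichotomous items that are locally independent given $\theta$. For a form $A\subseteq\{1,\dots,J\}$, the perfect-response probability is

$$
T_A(\theta)=\prod_{j\in A}P_j(\theta).
$$

PRM on $\mathbb R$ requires $T_A'\ge0$. Since $T_A$ is analytic, it is then strictly increasing unless it is constant.

### 3.1 The Two Scale Types

An increasing homeomorphism $\varphi$ of $\mathbb R$ is an *admissible rescaling* if every $P_j\circ\varphi^{-1}$ is again a finite MiRM curve, of any size. Replacing $\theta$ by $\varphi(\theta)$ then changes the prior and the microstates while leaving the response distribution unchanged.

**Theorem 3.1** (interval or ordinal). *For a finite dichotomous MiRM test whose perfect-response probability is strictly increasing on $\mathbb R$, exactly one of the following holds.*

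1. *Interval type. Two of the ICCs are algebraically independent. The admissible rescalings are exactly the increasing affine maps.*
2. *Ordinal type. No two ICCs are algebraically independent. Some admissible rescaling makes all slopes integers, and every increasing homeomorphism of $\mathbb R$ is a locally uniform limit of admissible rescalings.*

Thus, if a test admits one nonaffine scale, it admits a scale close to any other.

For an ordinal test, the prior is exchangeable in a strong sense. Suppose the true distribution function $G$ and a target $G^*$ are continuous and strictly increasing. Approximating $(G^*)^{-1}\circ G$ gives finite MiRMs with exactly the true response distribution, whose priors converge weakly to $G^*$. For an interval test, admissible rescalings change only the location and spread of the prior.

### 3.2 Identification from Response Patterns

Theorem 3.1 compares response probabilities at given abilities. Only their averages over an unknown population are observed:

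$$
p(\mathbf x)=\int\prod_{j=1}^J P_j(\theta)^{x_j}\{1-P_j(\theta)\}^{1-x_j}\,dG(\theta).
$$

We now allow any rival $(\tilde P_j,\tilde G)$ in a bounded class, without assuming that its ability is a function of the true one. Its distance from the truth is the Hellinger distance $h$, where $h^2=\sum_{\mathbf x}\{\sqrt{p(\mathbf x)}-\sqrt{\tilde p(\mathbf x)}\}^2$.

Fix $S,q\ge2$ and $B>1$. Let $\mathcal I$ be the parameter set of (2.1) with $|\alpha_s|\le B$. It is the product of a cube and a simplex, so the weights are unrestricted. Let $\mathcal G$ be the set of distributions with $\int e^{\theta^2/B}dG\le B$.

A compact set $\mathcal F\subset\mathcal I^q$ of $q$-item forms is an **anchor family** if it meets two conditions.

- **(A1) Order.** Every form in $\mathcal F$ has $T_A'\ge0$ on $\mathbb R$ and $T_A'>0$ on $[-1,1]$.
- **(A2) Unit.** Either (a) the first two curves of every form have no relation of degree at most $H(S)$, or (b) the first two items of every form are logistic, with weight on their first two slopes only, and their discrimination ratio differs from every $n_1/n_2$ with integers $1\le n_1,n_2<S$.

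Condition (A2) implies $S$-rigidity, by Theorem 2.1 in case (a) and Theorem 4.1 below in case (b). For example, when $S=2$, any compact family of pairs of increasing 4PL items with unequal discriminations is an anchor family. The parameters and positions of the anchors need not be known.

**Theorem 3.2** (recovery of the unit). *Fix $S,q,B$ and an anchor family $\mathcal F$. There are constants $C,c>0$ and $\kappa\in(0,1]$ with the following property. Let the true and rival items lie in $\mathcal I$, and let $G,\tilde G\in\mathcal G$. Suppose that $G$ has density at least $1/B$ on $[-1,1]$, and that the true test contains $L$ disjoint forms from $\mathcal F$. Then there is a map $\ell(\theta)=\lambda\theta+\mu$, with $1/C\le|\lambda|\le C$ and $|\mu|\le C$, such that*

$$
\max_{1\le j\le J}\bigl|\tilde P_j(\ell(\theta))-P_j(\theta)\bigr|\le Ce^{C|\theta|}\Bigl(h^{\kappa}+e^{-cL^{1/3}}\Bigr)\qquad\text{for all }\theta\in\mathbb R. \tag{3.1}
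$$

*Moreover, the Lévy distance between $\tilde G$ and the distribution of $\ell(\theta)$ under $G$ tends to zero, uniformly, as $h\to0$ and $L\to\infty$.*

The constants do not depend on $J$. Items outside the anchors may have dips and peaks. The rival need not satisfy any monotonicity condition, which is why $\lambda$ may be negative.

**Corollary 3.3** (the prior is identified). *Under the assumptions of Theorem 3.2, suppose that an infinite item bank contains infinitely many disjoint forms from $\mathcal F$. If a rival gives the true response distribution on every finite set of items, then there is an affine bijection $\ell$ such that $P_j=\tilde P_j\circ\ell$ for every $j$, and $\tilde G$ is the distribution of $\ell(\theta)$.*

*Proof.* Apply the theorem with $h=0$ to longer and longer initial segments, and take a convergent subsequence of $(\lambda,\mu)$. ∎

When $L$ is proportional to $J$, the ambiguity in (3.1) at $h=0$ is $\exp(-cJ^{1/3})$. This decays faster than the bound $\exp\{-c(\log J)^2\}$ of Cui and Xu (2026), and each item here may have its own unknown shape. The two results are not nested. Theirs covers several dimensions, needs no lower bound on the density, and fixes origin and unit by standardizing the prior.

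## 4 Relations to Existing Models

For logistic tests, the cost of a nonaffine scale can be found exactly.

**Theorem 4.1** (the cost of bending a logistic test). *Let $P_1,\dots,P_J$ be logistic, with discriminations $a_j>0$. If (2.2) holds on an interval for a nonaffine analytic $\varphi$, then $a_j=n_ja$ for some $a>0$ and positive integers $n_j$ with greatest common divisor one, and $\tilde P_j$ has size at least $n_j+1$. Conversely, for such discriminations, these sizes are attained simultaneously on any half-line $(\theta_0,\infty)$.*

*Proof.* Shrink the interval so that $\chi=\varphi^{-1}$ is analytic. Since $P_j$ is an invertible fractional linear function of $e^{a_j\theta}$,

$$
e^{a_j\chi(t)}=U_j(t)/V_j(t),
$$

where $U_j$ and $V_j$ are nonzero linear combinations of the two partition functions of $\tilde P_j$. Hence $\chi'=(U_j'/U_j-V_j'/V_j)/a_j$ extends to a meromorphic function on $\mathbb C$ with at most simple poles.

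If it had no pole, $U_1/V_1$ would be a zero-free entire function of order at most one. Hadamard's factorization would then make $\chi$ affine. So $\chi'$ has a pole, with some residue $\rho\neq0$.

For every $j$, the number $a_j\rho$ is the order of $U_j/V_j$ at that pole, and is therefore a nonzero integer. Thus the $a_j$ are commensurable, and $|a_j\rho|$ is a multiple of $n_j$. By the Vandermonde determinant, a nonzero sum of $S$ exponentials has no zero of multiplicity $S$ or more; this is Hajós's lemma. So $\tilde P_j$ has size at least $n_j+1$.

For the converse, write both partition functions of item $j$ as combinations of $1$ and $e^{n_ja\theta}$. Substitute $e^{a\theta}=e^{a\theta_0}+e^t$ and expand. ∎

A rival from the 4PL family has size two, so it can bend the scale only if all discriminations agree. This recovers the exception of Maris and Bechger (2009). Two items with discriminations $1.0$ and $1.1$ form an ordinal test, but bending its scale takes 11 slopes in the first item and 12 in the second.

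**Table 1.** Scale types within the class of all finite MiRMs, for tests with at least two nonconstant items and a strictly increasing perfect-response probability.

| Test | Type | Smallest sizes giving a nonaffine scale on an interval |
|---|---|---|
| Rasch; 3PL or 4PL with one discrimination | Ordinal | $2$ |
| 2PL–4PL with reduced discrimination ratio $n_1:\dots:n_J$ | Ordinal | $n_j+1$ |
| 2PL–4PL with an irrational discrimination ratio | Interval | No finite size |
| MiRM with almost any slopes | Interval | No finite size |

The Rasch model still fixes its scale among Rasch models. Once further microstates are allowed, it is among the easiest tests to rescale.

## 5 Estimation

Theorem 3.2 turns an estimate of the response distribution into an estimate of the items on their own scale.

**Corollary 5.1** (estimation with an unknown prior). *Under the assumptions of Theorem 3.2 on the true model, there is an estimator $(\hat P_j,\hat G)$, based on $I$ independent respondents, such that for every $M$,*

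$$
\mathbb E\inf_{\ell\ \mathrm{affine}}\ \max_j\sup_{|\theta|\le M}\bigl|\hat P_j(\ell(\theta))-P_j(\theta)\bigr|\le C_M\Bigl\{(J^2/I)^{\kappa/8}+e^{-cL^{1/3}}\Bigr\}.
$$

If $J$ and $L$ are both of order $(\log I)^3$, the error falls as a power of the sample size. The exponent $\kappa$ depends on how many microstates the rival may use, and this dependence cannot be removed.

**Theorem 5.2** (the cost of spare microstates). *Let $k\ge2$. Suppose that $\mathcal F$ contains a form whose items have size at most $S_0$ and slopes bounded by $B_0$. If $S\ge kS_0$ and $B\ge\max(10,\,2B_0+k)$, then any exponent for which Theorem 3.2 holds satisfies $\kappa\le1/k$.*

The proof bends the scale by an amount $\varepsilon$ while changing the response distribution by only $O(\sqrt J\,\varepsilon^k)$. Rigidity and universal approximation are therefore compatible. For an interval test, no finite number of microstates bends the scale exactly, but each added layer can make a small bend harder to detect.

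## 6 Discussion

### 6.1 On Microstates

Lee and Jo (2026) proved that a reduced microstate representation is unique, up to a global shift, once the ability scale is given. For interval tests, Theorem 3.1 removes the need to prescribe that scale. The number of states in a reduced representation and the ratios of their slope differences are the same under every admissible rescaling. Local discrimination and difficulty change only with origin and unit.

The results also separate two tasks. A monotone perfect-response probability supplies the order of abilities, and the lack of an algebraic relation between two items supplies the unit.

### 6.2 Implications for Practice

Under the conditions of Corollary 3.3, normality of ability is a hypothesis that can be false. If the true prior is not normal, no rival in the model class with a normal prior reproduces the whole bank. Theorem 5.2 gives a reason for parsimonious configurations beyond fit: spare microstates weaken the evidence about the scale. For logistic tests, Theorem 4.1 shows that variety in discriminations protects the unit.

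### 6.3 Limitations

The unit is identified under the hypothesis of finitely many microstates with exponents linear in ability. If arbitrary ICCs are allowed, Lord's objection stands.

We prove that $H(S)$ and $\kappa$ exist but do not compute them. We do not claim that the exponent $1/3$ or the rate in Corollary 5.1 is optimal, and the estimator there is not designed for computation. Theorem 3.2 is unidimensional, and it assumes monotonicity of the perfect-response probability on many short forms, which does not follow from PRM on the whole bank.

## Appendix A. Proofs

### A.1 Rigidity

Let $E$ be a field of characteristic zero with derivations $\partial_1,\dots,\partial_r$ and common field of constants $\Bbbk$. Call a nonzero $y\in E$ an *exponential of $x$* if $\partial_iy=y\,\partial_ix$ for all $i$.

We use Theorem 3 of Ax (1971). If $y_1,\dots,y_n$ are exponentials of $x_1,\dots,x_n$, and the $x_l$ are linearly independent over $\mathbb Q$ modulo $\Bbbk$, then

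$$
\operatorname{trdeg}_{\Bbbk}\Bbbk(x_1,\dots,x_n,y_1,\dots,y_n)\ge n+\operatorname{rank}(\partial_ix_l). \tag{A.1}
$$

**Lemma A.1.** *Let $\theta,\varphi\in E^r$, with $(\partial_i\theta_l)$ the identity matrix. Let $Y$ and $\tilde Y$ be finite sets of exponentials of $\Bbbk$-linear forms in $\theta$ and in $\varphi$, respectively. In the vector space $E/\Bbbk$, let $V,\tilde V$ be the $\Bbbk$-spans of the coordinates of $\theta,\varphi$. Let $\Gamma\subseteq V$ and $\tilde\Gamma\subseteq\tilde V$ be the $\mathbb Q$-spans of the two sets of linear forms. If $\Gamma$ spans $V$ over $\Bbbk$, then*

$$
\operatorname{trdeg}_{\Bbbk}\bigl(\Bbbk(Y)\cap\Bbbk(\tilde Y)\bigr)\le r+\dim_{\mathbb Q}(\Gamma\cap\tilde\Gamma)-\dim_{\Bbbk}(V\cap\tilde V).
$$

*Proof.* Write $\tau$ for the left side, and put

$$
p=\dim_{\mathbb Q}\Gamma,\quad \tilde p=\dim_{\mathbb Q}\tilde\Gamma,\quad v_0=\dim_{\mathbb Q}(\Gamma\cap\tilde\Gamma),\quad v=\dim_{\Bbbk}(V\cap\tilde V).
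$$

An integer relation among linear forms, modulo constants, makes the corresponding monomial in their exponentials constant. Hence $\Bbbk(Y)$ and $\Bbbk(\tilde Y)$ have transcendence degrees at most $p$ and $\tilde p$. Their compositum has transcendence degree at most $p+\tilde p-\tau$. Adjoining all the linear forms adds at most $\dim(V+\tilde V)\le2r-v$.

Choose $p+\tilde p-v_0$ of the forms as a basis of $\Gamma+\tilde\Gamma$. Their Jacobian has rank $r$, because $\Gamma$ spans $V$. By (A.1),

$$
p+\tilde p-v_0+r\le p+\tilde p-\tau+2r-v.\qquad∎
$$

*Proof of Theorem 2.1.* The uniform bound comes from logical compactness, as in the uniform versions of Ax's theorem by Zilber (2002) and Kirby (2009).

Fix $S$, and suppose that there is a counterexample for every $H$. After a translation, each lies in the differential field of real meromorphic germs at $0$. It consists of $\theta$, a germ $\varphi$ with $\varphi''\ne0$, a fixed number of constants, and a fixed number of exponentials of constant multiples of $\theta$ and of $\varphi$.

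Pass to a nonprincipal ultrapower $E$ of this field, indexed by $H$. Its constants $\Bbbk$ are the ultrapower of $\mathbb R$. By Łoś's theorem, the differential equations, the identities (2.2), and $\varphi''\ne0$ all persist. The resulting elements $P_1,P_2$ lie in $\Bbbk(Y)\cap\Bbbk(\tilde Y)$. They are algebraically independent over $\Bbbk$, since a relation of any fixed degree is absent from all but finitely many of the counterexamples. In particular, $\Gamma\neq0$.

Since $\varphi''\ne0$, we have $V\cap\tilde V=0$, and so $\Gamma\cap\tilde\Gamma=0$. Lemma A.1 with $r=1$ gives $2\le1$, a contradiction. The last assertion of the theorem follows by taking $S$ at least as large as the sizes of the given curves. ∎

*Proof of Theorem 2.3.* Apply Lemma A.1 to the real meromorphic functions on the open set, with $\Bbbk=\mathbb R$. Algebraic independence gives $\dim_{\mathbb Q}\Gamma\ge r+1$, so $\Gamma$ spans $V$ by general position. The lemma then gives $v_0\ge v+1$.

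Suppose that $v<r$. Choose $v+1$ vectors in $\Gamma\cap\tilde\Gamma$ that are independent over $\mathbb Q$, and extend them to $r$ such vectors in $\Gamma$. These are dependent over $\mathbb R$, because the first $v+1$ lie in a space of dimension $v$. This contradicts general position. So $v=r$, which means that $\tilde V=V$ and $\varphi$ is affine. ∎

### A.2 The Two Scale Types

*Proof of Theorem 3.1.* Let $T$ be the perfect-response probability of the test.

Suppose that two ICCs are algebraically independent, and let $\varphi$ be admissible. By Theorem 2.1 and Corollary 2.2, there is an affine $\ell$ with $P_j=P_j\circ\varphi^{-1}\circ\ell$ for all $j$. Hence $T=T\circ\varphi^{-1}\circ\ell$, and $\varphi=\ell$ because $T$ is injective. Increasing affine maps are always admissible.

Now suppose that no two ICCs are algebraically independent. The field $\mathbb R(P_1,\dots,P_J)$ has transcendence degree one and lies in the rational function field $\mathbb R(z_1,\dots,z_p)$ of Section 2.1. By the Lüroth–Gordan theorem, such a subfield has a single generator $u$ (Schinzel, 2000, Section 1.2). Thus $P_j=R_j(u)$ for real rational functions $R_j$.

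As a ratio of real exponential sums, $u$ defines a continuous map from $[-\infty,\infty]$ to the real projective line. This map is injective, since $T$ is a rational function of $u$ and is strictly increasing. Its image is therefore a closed arc. After a real fractional linear change of generator, $u$ is an increasing homeomorphism from $\mathbb R$ onto $(0,1)$.

Let $\sigma(t)=e^t/(1+e^t)$, and let $g$ be a polynomial that is an increasing bijection of $[0,1]$. We claim that

$$
\varphi_g=\sigma^{-1}\circ g^{-1}\circ u
$$

is admissible and gives integer slopes. Constant items need no argument. For the others, $0<R_j\circ g<1$ on $(0,1)$. Hence $R_j\circ g=F_C/(F_C+F_D)$ for polynomials $F_C,F_D$ that are positive on $(0,1)$.

After factoring out powers of $x$ and $1-x$, each of these polynomials is positive on $[0,1]$. By Bernstein's positivity theorem (see Powers & Reznick, 2000), both $F_C$ and $F_D$ are therefore nonnegative combinations of $x^i(1-x)^{n-i}$, $0\le i\le n$, for all large $n$. Substituting $x=\sigma(t)$ and multiplying by $(1+e^t)^n$ turns them into nonnegative combinations of $1,e^t,\dots,e^{nt}$. This proves the claim.

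Finally, let $\varphi$ be any increasing homeomorphism of $\mathbb R$. Then $f=u\circ\varphi^{-1}\circ\sigma^{-1}$ extends to an increasing homeomorphism of $[0,1]$. Its Bernstein polynomials $g_n$ are increasing bijections of $[0,1]$ and converge uniformly to $f$. Their inverses converge uniformly to $f^{-1}$, so $\varphi_{g_n}\to\varphi$ locally uniformly. ∎

### A.3 Recovery from Response Patterns

The constants $C,c>0$ depend only on $S,q,B,\mathcal F$ and may change from line to line. For a polynomial $Q$, let $\|Q\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

Every curve in $\mathcal I$ satisfies

$$
|P(\theta)|\le\sqrt2\ \text{ for }|\operatorname{Im}\theta|\le\frac{\pi}{4B},\qquad |P'(\theta)|\le C\ \text{ and }\ |\nabla_{\alpha,w}P(\theta)|\le Ce^{C|\theta|}\ \text{ for real }\theta. \tag{A.2}
$$

The first bound holds because all terms of the denominator have argument in $[-\pi/4,\pi/4]$. The others follow by differentiation, using $Z_C+Z_D\ge e^{-B|\theta|}$.

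We also use the Łojasiewicz inequality (Bierstone & Milman, 1988, Section 6). If $f$ is analytic near a compact semialgebraic set and has a zero in that set, then the distance from any point $z$ of the set to the zeros in the set is at most $C|f(z)|^{c}$.

The first lemma lets us treat one anchor form as though it could be administered repeatedly, under both models at once. Write $P_A=(P_j)_{j\in A}$.

**Lemma A.2** (virtual replicates). *There is a constant $C_0$ with the following property. If $m\ge C_0$ is an integer, $L\ge C_0m^3$ and $h\le e^{-4m}$, then some anchor form $A$ satisfies*

$$
\Bigl|\int P_j^{\,b}\,Q(P_A)\,dG-\int\tilde P_j^{\,b}\,Q(\tilde P_A)\,d\tilde G\Bigr|\le e^{-2m}
$$

*for every item $j$, each $b\in\{0,1\}$, and every polynomial $Q$ with degree at most $m$ and $\|Q\|\le e^m$.*

*Proof.* By (A.2) and Bernstein's approximation bound (Trefethen, 2013, Theorem 8.2), each curve is within $Cm\,e^{-c\nu/m}$ of a polynomial of degree less than $\nu$ on $[-m,m]$. Choose $\nu\le Cm^2$ so that this error is at most $e^{-4m}$. Let $v_j\in\mathbb R^{2\nu}$ list the coefficients of the two polynomials approximating $P_j$ and $\tilde P_j$.

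Any finite family of more than $4\nu$ such vectors contains a *block* of $4\nu$ members such that every other member is a combination $\sum_lc_lv_l$ of the block with $\sum_lc_l^2\le1$. This is the exchange argument for volumetric spanners (Bhaskara et al., 2023), which we recall.

Work in the span of the family, and choose the block that maximizes the determinant of $\Sigma=\sum_lv_lv_l^{\mathsf T}$. Adding another member $v$ multiplies the determinant by $1+v^{\mathsf T}\Sigma^{-1}v$. In the enlarged block, the $4\nu+1$ leverages sum to at most $2\nu$. Deleting the member of least leverage therefore multiplies the determinant by more than $1/2$. Maximality gives $v^{\mathsf T}\Sigma^{-1}v\le1$, and we take $c_l=v_l^{\mathsf T}\Sigma^{-1}v$.

Remove $m+1$ blocks from the test in succession. For large $C_0$ they contain fewer than $L$ items, so some anchor form $A$ is untouched. Each of its items is represented by every block.

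Consider a monomial $\prod_iP_{j_i}$ with at most $m$ factors, all with $j_i\in A$. Give each factor its own block, not containing $j$. With $X_l$ denoting the response to item $l$, let $Y_i=\sum_lc_lX_l$ be the combination representing $j_i$ in its block. Put $Y=X_j^b\prod_iY_i$.

Under either model, the factors of $Y$ are independent given ability. Each $Y_i$ is bounded by $2\sqrt\nu$ and has conditional variance at most $1/4$. For abilities in $[-m,m]$, its conditional mean is within $(1+2\sqrt\nu)e^{-4m}$ of that model's curve for item $j_i$. The other abilities have probability at most $Be^{-m^2/B}$.

For large $m$, it follows that

$$
\mathbb EY^2\le2^m+(4\nu)^mBe^{-m^2/B}\le2^{m+1},\qquad\Bigl|\mathbb EY-\int P_j^b\prod_iP_{j_i}\,dG\Bigr|\le\tfrac13e^{-3m},
$$

and the same bounds hold for the rival. By the Cauchy–Schwarz inequality,

$$
|\mathbb EY-\tilde{\mathbb E}Y|\le h\,\bigl(2\mathbb EY^2+2\tilde{\mathbb E}Y^2\bigr)^{1/2}\le\tfrac13e^{-3m}.
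$$

Each monomial thus has discrepancy at most $e^{-3m}$. Summing over the monomials of $Q$ completes the proof. ∎

The second lemma uses the perfect-response probability as a coordinate.

**Lemma A.3** (localization). *Let $T=T_A$ for a form in $\mathcal F$, and put $y_0=T(0)$. Fix a horizontal strip around $\mathbb R$. Let $f$ be holomorphic and bounded by $3$ on the strip, and real and bounded by $1$ on $\mathbb R$. For every $n\ge1$ there are polynomials $f^{[n]}$ and $W_n$, with degrees at most $Cn$ and norms at most $e^{Cn}$, such that*

$$
\bigl|f(\theta)-f^{[n]}(T(\theta))\bigr|\,W_n(T(\theta))\le3\cdot2^{-n}\qquad\text{for all }\theta\in\mathbb R.
$$

*The weight $W_n$ does not depend on $f$ and lies in $[0,1]$ on $[0,1]$. On a window $\Omega=[y_0-c,y_0+c]\subset T([-1,1])$, we have $W_n\ge(3/4)^n$ and $|f\circ T^{-1}-f^{[n]}|\le3\cdot2^{-n}$. The constants may also depend on the strip.*

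*Proof.* By compactness of $\mathcal F$, $T'(0)$ is bounded below. Together with (A.2), this gives a uniform $\rho\in(0,1)$ such that $T^{-1}$ extends holomorphically to $|y-y_0|\le2\rho$, with values in the strip and of modulus less than one.

Let $f^{[n]}$ be the degree-$n$ Taylor polynomial of $f\circ T^{-1}$ at $y_0$. Cauchy's estimates give $\|f^{[n]}\|\le e^{Cn}$, and an error of at most $3\cdot2^{-n}$ for $|y-y_0|\le\rho$. Since $T$ is injective on $\mathbb R$, this controls every real $\theta$ with $|T(\theta)-y_0|\le\rho$. At other real $\theta$, the error is at most $1+e^{Cn}$.

Set $W_n(y)=\{1-(y-y_0)^2\}^{Kn}$, where the integer $K$ is so large that $(1+e^{Cn})(1-\rho^2)^{Kn}\le2^{-n}$ for all $n\ge1$. Finally, choose the radius $c\le\rho$ of $\Omega$ so that $(1-c^2)^K\ge3/4$. ∎

*Proof of Theorem 3.2.* Let

$$
m=\Bigl\lfloor\min\bigl\{\tfrac14\log(1/h),\ (L/C_0)^{1/3}\bigr\}\Bigr\rfloor .
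$$

It suffices to prove (3.1) with $e^{-cm}$ in place of the parenthesis. We may assume that $m$ exceeds any fixed constant, since otherwise the claim holds with $\ell$ the identity and $C$ large. Take $A$ from Lemma A.2, and put $T=\prod_{j\in A}P_j$ and $\tilde T=\prod_{j\in A}\tilde P_j$.

**Step 1: the rival follows the true curve.** For $j\in A$, consider the polynomial

$$
Q(\mathbf y)=\bigl\{y_j-P_j^{[n]}(y_A)\bigr\}^2\,W_n(y_A)^2,\qquad y_A=\prod_{i\in A}y_i .
$$

Take $n=\lfloor cm\rfloor$, with $c\le1$ so small that Lemma A.2 applies to $Q$. By Lemma A.3, $Q(P_A)\le9\cdot4^{-n}$ everywhere. Hence $\int Q(\tilde P_A)\,d\tilde G\le10\cdot4^{-n}$.

The integrand is nonnegative, so we may restrict it to $\{\tilde T\in\Omega\}$, where $W_n^2\ge(9/16)^n$. Using the approximation on $\Omega$ gives

$$
\int_{\{\tilde T\in\Omega\}}\sum_{j\in A}\bigl\{\tilde P_j-P_j\circ T^{-1}\circ\tilde T\bigr\}^2\,d\tilde G\le Ce^{-cm}. \tag{A.3}
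$$

**Step 2: it does so at separated points.** Let $N$ be given by Corollary 2.2. Choose $N$ subintervals $\Omega_i$ of $\Omega$ with fixed positive lengths and gaps. The density bound and the Lipschitz bound on $T$ show that, under $G$, $T$ falls in the middle third of each $\Omega_i$ with probability at least some $c_0>0$.

Take a trapezoidal function that equals one on this middle third and vanishes outside $\Omega_i$. It is within $c_0/8$, on $[0,1]$, of a polynomial of bounded degree and norm. Lemma A.2 then gives $\tilde G(\tilde T\in\Omega_i)\ge c_0/2$ for large $m$.

Choose a constant $M\ge1$ with $\tilde G(|t|>M)\le c_0/4$. By (A.3), there are points $t_i\in[-M,M]$ with $\tilde T(t_i)\in\Omega_i$ such that, for $\theta_i=T^{-1}(\tilde T(t_i))$,

$$
\sum_{i=1}^N\sum_{j\in A}\bigl\{\tilde P_j(t_i)-P_j(\theta_i)\bigr\}^2\le Ce^{-cm}. \tag{A.4}
$$

The values $T(\theta_i)$ are uniformly separated, and hence so are the points $\theta_i\in[-1,1]$.

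**Step 3: rigidity gives an affine map.** The left side of (A.4) is an analytic function of the parameters of both forms and of the points $\theta_i,t_i$. These range over the compact semialgebraic set

$$
\mathcal I^q\times\mathcal I^q\times[-1,1]^N\times[-M,M]^N.
$$

In case (A2)(b), restrict the first two true items to have weight on their first two slopes only. By the Łojasiewicz inequality, there is an exact zero within distance $Ce^{-cm}$. Mark its components by stars.

Condition (A2) is open in this set, and $\mathcal F$ is compact. For large $m$, the starred true form is therefore $S$-rigid, and the $\theta_i^*$ are distinct. Corollary 2.2 gives an affine $\ell$ with $P_j^*=\tilde P_j^*\circ\ell$ for $j\in A$, whose graph contains two of the points $(\theta_i^*,t_i^*)$.

These two points are bounded and have separated first coordinates. Their second coordinates are also separated, because $\tilde T^*$ is Lipschitz and takes separated values at them. This proves the bounds on $\lambda$ and $\mu$. By (A.2),

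$$
|\tilde P_j(\ell(\theta))-P_j(\theta)|\le Ce^{C|\theta|}e^{-cm},\qquad j\in A. \tag{A.5}
$$

**Step 4: the same map works for every item.** Replace the rival ability $t$ by $\ell^{-1}(t)$, keeping the notation $\tilde P_j,\tilde G$. Its slopes remain uniformly bounded and its prior remains uniformly sub-Gaussian. The integrals in Lemma A.2 are unchanged. By (A.5), $\int|\tilde T-T|\,d\tilde G\le Ce^{-cm}$.

A polynomial $g$ has Lipschitz constant at most $\|g\|\deg g$ on $[0,1]$. Hence there is a constant $c_1>0$ such that

$$
\Bigl|\int P_j^b\,g(T)\,dG-\int\tilde P_j^b\,g(T)\,d\tilde G\Bigr|\le Ce^{-c_1m} \tag{A.6}
$$

for every item $j$ and $b\in\{0,1\}$, whenever $\deg g\le c_1m$ and $\|g\|\le e^{c_1m}$. Both integrals now use the true $T$.

Fix any item $j$, and put $\Delta=\tilde P_j-P_j$. Apply Lemma A.3 to $P_j$ and $\Delta$ on a suitably narrowed strip, and set $g=\Delta^{[n]}W_n^2$. Take $n=\lfloor cm\rfloor$, with $c$ so small that (A.6) applies to both $g$ and $P_j^{[n]}g$, and that $e^{-c_1m}\le2^{-n}$. On all of $\mathbb R$,

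$$
\bigl|\{P_j-P_j^{[n]}(T)\}\,g(T)\bigr|\le12\cdot2^{-n},\qquad\bigl|\Delta\,g(T)-\Delta^2W_n(T)^2\bigr|\le3\cdot2^{-n}.
$$

The first bound and (A.6) give $\int\{\tilde P_j-P_j^{[n]}(T)\}g(T)\,d\tilde G=O(2^{-n})$. Using the first bound again gives $\int\Delta\,g(T)\,d\tilde G=O(2^{-n})$. The second bound then yields

$$
\int_{\{T\in\Omega\}}\Delta^2\,d\tilde G\le C\,(8/9)^n .
$$

Repeat the argument of Step 2, using (A.6) with $b=0$. It gives $S^2$ uniformly separated points of $[-1,1]$ at which $|\Delta|\le Ce^{-cm}$.

Apply the Łojasiewicz inequality to the sum of $\Delta^2$ over these points. The parameters of $P_j$ and $\tilde P_j$ are then within $Ce^{-cm}$ of parameters for which the two curves agree at $S^2$ distinct points. The numerator of their difference is a sum of at most $S^2$ real exponentials. By Rolle's theorem, such a sum has fewer than $S^2$ real zeros unless it vanishes identically. The perturbed curves therefore coincide, and (A.2) gives $|\Delta(\theta)|\le Ce^{C|\theta|}e^{-cm}$. This proves (3.1).

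**Step 5: the prior.** Consider any sequence of instances with $m\to\infty$, aligned as in Step 4. By tightness and compactness, pass to a subsequence along which $G$ and $\tilde G$ converge weakly and the form $A$ converges in $\mathcal F$. By (A.6), the limiting $T$ has the same moments under the two limiting priors. It is bounded and strictly increasing, so these priors are equal. Every subsequence has such a further subsequence, and $\lambda$ is bounded. This proves the uniform convergence in Lévy distance. ∎

### A.4 Estimation Results

*Proof of Corollary 5.1.* We may assume that $J^2\le I$. For $0<\varepsilon\le1$, we build an $O(\varepsilon)$-net in $L^1$ for the response distributions of the model class.

Truncate ability at $R=\sqrt{B\log(B/\varepsilon)}$ and round it to a grid of spacing $\varepsilon/J$. Cover the resulting prior weights to accuracy $\varepsilon$ in $L^1$. Round each item parameter to accuracy $\varepsilon/(Je^{CR})$. By (A.2), these steps change the response distribution by $O(\varepsilon)$, and the number $\mathcal N$ of results satisfies $\log\mathcal N\le CJ^2/\varepsilon^2$. At the cost of doubling its radius, the net can be taken inside the model class.

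The minimum distance estimator over a finite net of this radius satisfies

$$
\mathbb E\|\hat p-p\|_1\le C\varepsilon+C\sqrt{\log(2\mathcal N)/I}
$$

(Devroye & Lugosi, 2001, Chapter 7). Choose $\varepsilon=(J^2/I)^{1/4}$. Since $h^2\le\|\hat p-p\|_1$, Jensen's inequality gives $\mathbb Eh^\kappa\le C(J^2/I)^{\kappa/8}$. Now apply Theorem 3.2. ∎

*Proof of Theorem 5.2.* Let the test consist of $L$ copies of the given form, and let $G$ be standard normal. After a common shift of slopes within each item, write its terms as $w\,e^{\beta\theta}$ with $0\le\beta\le2B_0$.

For small $\varepsilon>0$, put $\chi(t)=t+\varepsilon e^t$, and let $\tilde G$ be the distribution of $\chi^{-1}(\theta)$. Since $|\chi^{-1}(\theta)|\le|\theta|+1$, we have $\tilde G\in\mathcal G$. Define the rival by replacing each term $w\,e^{\beta\chi(t)}$ with

$$
w\,e^{\beta t}\sum_{l=0}^{k-1}\frac{(\beta\varepsilon e^t)^l}{l!}.
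$$

Its items have size at most $kS_0$ and lie in $\mathcal I$.

The replacement multiplies each term by a factor in $[1-\delta,1]$, where $\delta=(2B_0\varepsilon e^t)^k$. Hence the Bernoulli distributions with means $\tilde P_j(t)$ and $P_j(\chi(t))$ have squared Hellinger distance at most $C\delta^2$. Squared Hellinger distance is subadditive over products and convex under mixing. Therefore $h\le C\sqrt L\,\varepsilon^k$.

Let $\ell$ be the map given by Theorem 3.2, and let $\eta$ be the largest value of the left side of (3.1) on $[-1,1]$. On that interval, the perfect-response probability $T$ of the form satisfies

$$
|T(\chi(\ell(\theta)))-T(\theta)|\le C(\eta+\varepsilon^k).
$$

By (A1), it follows that $\min\{|\chi(\ell(\theta))-\theta|,\tfrac12\}\le C(\eta+\varepsilon^k)$ at $\theta=-\tfrac12,0,\tfrac12$. The second difference of $\chi\circ\ell$ at these points is

$$
2\varepsilon e^{\mu}\{\cosh(\lambda/2)-1\}\ge c\varepsilon,
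$$

while that of the identity is zero. Since $k\ge2$, we obtain $\eta\ge c\varepsilon$ for small $\varepsilon$.

Finally, take $L$ of order $\log^3(1/\varepsilon)$, large enough that the term $e^{-cL^{1/3}}$ in (3.1) is at most $\varepsilon^2$. Then

$$
c\varepsilon\le C\bigl(\sqrt L\,\varepsilon^k\bigr)^\kappa+C\varepsilon^2
$$

for all small $\varepsilon$, which forces $\kappa\le1/k$. ∎
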